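# UNIVERSAL RELAXATION PARAMETERS FOR THE UNSYMMETRIC SOR - NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unsymmetric SOR - Newton method for $n$ equations is considered with real parameters that change from step to step. If the Jacobian is continuous, and at a solution is nonsingular with no zero on its diagonal, then some choice of period at most $2n^2$ gives local convergence. If the Jacobian is also Lipschitz continuous, a suitable periodic choice gives quadratic convergence per period, and one fixed nonperiodic sequence gives local convergence for all such systems of all orders. With that sequence the unsymmetric SOR method converges for every nonsingular real linear system with nonzero diagonal entries. Periodic parameters also give global convergence for almost linear systems with such a matrix and a sufficiently small nonlinearity.

*AMS Mathematics Subject Classification (2020):* 65H10, 65F10, 93B05

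*Key words and phrases:* Nonlinear systems, relaxation methods, variable parameters, finite termination, Lie algebras.

## 1. Introduction

Let $F=(f_1,\dots,f_n)^T$ be a continuously differentiable mapping of an open subset of $\mathbb R^n$ into $\mathbb R^n$, and let $F(x^*)=0$. A step of the unsymmetric SOR - Newton (USSORN) method consists of a forward and a backward sweep:

$$x_i^{k+\frac12}=x_i^k-\sigma_k\frac{f_i(x^{k,i})}{\partial_if_i(x^{k,i})},\qquad i=1,\dots,n,\tag{1}$$

$$x_i^{k+1}=x_i^{k+\frac12}-\omega_k\frac{f_i(\bar x^{k,i})}{\partial_if_i(\bar x^{k,i})},\qquad i=n,\dots,1.\tag{2}$$

The vectors $x^{k,i}$ and $\bar x^{k,i}$ hold the latest values of all components. The parameters $\sigma_k,\omega_k$ are real and do not depend on $i$. A zero parameter means that the sweep is skipped. For affine $F$ this is the unsymmetric SOR (USSOR) method.

We call $x^*$ *admissible* if $F'(x^*)$ is nonsingular and has no zero on its diagonal. It is a *point of attraction* if the iterates are defined and converge to $x^*$ for all $x^0$ in some neighbourhood of $x^*$.

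Cvetković and Krejić [3] studied (1), (2) with constant parameters. They gave an area of local convergence for strictly diagonally dominant $F'(x^*)$, and this area reaches into negative values of $\sigma$. We ask how far such parameters can take the method. *Which solutions can be made points of attraction if the parameters may have either sign and may vary with $k$?*

The answer is that all admissible solutions can, and we prove the following.

- A periodic sequence of arbitrarily small parameters, of period at most $2n^2$, is sufficient (Theorem 1). For some matrices the period must be at least $n/4$ (Theorem 3).
- If the value $1$ is also allowed, some finite sequence annihilates the linearized error. A linear system is then solved in finitely many steps (Theorem 2).
- One nonperiodic sequence serves all $n$ and all admissible solutions near which $F'$ is Lipschitz continuous (Theorem 4).

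For linear systems the class cannot be enlarged. A zero on the diagonal leaves the method undefined, and a null vector of the matrix is fixed by every sweep. These are existence results, and we make no claim of efficiency for the parameters constructed.

Earlier convergence theorems for two-sweep relaxation assume some structure, such as definiteness, diagonal dominance or the H-matrix property; see [6], [12], [16] for linear and [2], [3] for nonlinear systems. Variable parameters are treated in [16] for consistently ordered matrices. Fisher and Fuller [4] obtain convergence of a Jacobi-type process without definiteness, but they need a separate parameter for each equation and a nested sequence of nonzero principal minors.

The closest work in spirit is that of Shugart and Altschuler [15], who make gradient descent-ascent converge by means of periodically negative steps. Their schedules use the min-max structure and treat the two groups of variables differently. Here no such structure is assumed. The analogue of our results for Richardson's method with real parameters is false (Section 5).

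We borrow several ideas from control theory. Iteration parameters are regarded as controls in [8]. The rank argument in Lemma 2 is Krener's [10]; see [7] for discrete time. The radical of a Lie algebra is used in the stability theory of switched systems in [1]. Polynomial approximation by iterated brackets is the technique of ensemble control [11].

## 2. Local convergence

Let $E$ be the identity and $\|\cdot\|$ the maximum norm. For an admissible solution write

$$F'(x^*)=DA,\qquad A=E-L-U,$$

with $D$ diagonal, $L$ strictly lower and $U$ strictly upper triangular. Then

$$\frac{f_i(x)}{\partial_if_i(x)}=(A(x-x^*))_i+o(\|x-x^*\|),\tag{3}$$

and the remainder is $O(\|x-x^*\|^2)$ if $F'$ is Lipschitz continuous near $x^*$. Hence the sweeps (1) and (2) fix $x^*$, and their derivatives there are

$$\mathcal L_\sigma=(E-\sigma L)^{-1}((1-\sigma)E+\sigma U)=E-\sigma(E-\sigma L)^{-1}A,$$

$$\mathcal U_\omega=(E-\omega U)^{-1}((1-\omega)E+\omega L)=E-\omega(E-\omega U)^{-1}A.$$

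A *cycle* $c$ of length $m$ is a list of real pairs $(\sigma_1,\omega_1),\dots,(\sigma_m,\omega_m)$. Put

$$\mathcal S_c=\mathcal S_c(A)=\mathcal U_{\omega_m}\mathcal L_{\sigma_m}\cdots\mathcal U_{\omega_1}\mathcal L_{\sigma_1},\qquad \mu(c)=\prod_{k=1}^m(1-\sigma_k)(1-\omega_k).$$

If $\rho(\mathcal S_c)<1$ and $c$ is repeated periodically, then $x^*$ is a point of attraction, by Ostrowski's theorem [13, 10.1.3]. Since $\det\mathcal S_c=\mu(c)^n$, we always have Kahan's bound $\rho(\mathcal S_c)\ge|\mu(c)|$.

Multiplication gives the familiar formula

$$E-\mathcal U_\omega\mathcal L_\sigma=\tau(E-\omega U)^{-1}(E-\sigma L)^{-1}A,\qquad \tau=\sigma+\omega-\sigma\omega.\tag{4}$$

Our arguments rest on its degenerate case $\tau=0$:

$$\mathcal L_\sigma^{-1}=\mathcal U_{\sigma^*},\qquad \sigma^*=\frac{\sigma}{\sigma-1},\quad\sigma\ne1.\tag{5}$$

From now on fix any $\delta>0$ and let

$$J=\Big(-\delta,\frac{\delta}{1+\delta}\Big).$$

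This interval is invariant under the involution $\sigma\mapsto\sigma^*$. A *$J$-cycle* is a cycle with all parameters in $J$. By (5), the pair $(\omega^*,\sigma^*)$ undoes the pair $(\sigma,\omega)$. So every $J$-cycle has an inverse $J$-cycle of the same length, independent of $A$.

For $\sigma<1$ define

$$X_\sigma=-\mathcal L_\sigma^{-1}\frac{d\mathcal L_\sigma}{d\sigma}=((1-\sigma)E+\sigma U)^{-1}(E-\sigma L)^{-1}A.\tag{6}$$

Then $X_0=A$, and $\det\mathcal L_\sigma=(1-\sigma)^n$ gives $\operatorname{tr}X_\sigma=n/(1-\sigma)$.

Let $\mathfrak g=\mathfrak g(A)$ be the real Lie algebra generated by the matrices $X_\sigma$, $\sigma\in J$. By analyticity it contains $X_\sigma$ for all $\sigma<1$. Let $\mathfrak r=\mathfrak r(A)$ be its radical, that is, its largest solvable ideal. We use two standard facts [5, Lecture 9]:

- The quotient $\mathfrak g/\mathfrak r$ is semisimple (possibly zero), and so $\mathfrak g=[\mathfrak g,\mathfrak g]+\mathfrak r$.
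- In every irreducible finite-dimensional complex representation of $\mathfrak g$, the radical acts by scalars.

Choose a maximal chain $0=V_0\subset V_1\subset\dots\subset V_\ell=\mathbb C^n$ of $\mathfrak g$-invariant complex subspaces. If a matrix $X$ preserves the chain, let $X^{(j)}$ be the operator it induces on $V_j/V_{j-1}$.

**Lemma 1.** *Let $A$ be nonsingular. Then*

*(a) every $V_j$ is invariant under $L$ and $U$;*

*(b) $X^{(j)}=\frac1n(\operatorname{tr}X)E$ for all $X\in\mathfrak r$ and all $j$;*

*(c) $\mathfrak r$ contains a matrix $Z$ of trace $n$, and $1$ is the only eigenvalue of any such $Z$.*

*Proof.* The space $V_j$ is invariant under the invertible matrices $A$ and $X_\sigma$, and hence under

$$AX_\sigma^{-1}=(E-\sigma L)((1-\sigma)E+\sigma U).$$

Differentiation at $\sigma=0$ shows that it is invariant under $E+L-U$. Together with $A=E-L-U$, this gives (a).

The operators $L^{(j)}$ and $U^{(j)}$ are nilpotent. With $d_j=\dim V_j/V_{j-1}$, it follows that $\det\mathcal L_\sigma^{(j)}=(1-\sigma)^{d_j}$, and therefore $\operatorname{tr}X_\sigma^{(j)}=d_j/(1-\sigma)$. Thus

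$$\frac{\operatorname{tr}X^{(j)}}{d_j}=\frac{\operatorname{tr}X}{n}$$

holds for the generators of $\mathfrak g$. Both sides are linear and vanish on commutators, so it holds on all of $\mathfrak g$. For $X\in\mathfrak r$ the operator $X^{(j)}$ is scalar, and (b) follows.

Finally, write $A=Y+Z$ with $Y\in[\mathfrak g,\mathfrak g]$ and $Z\in\mathfrak r$. Then $\operatorname{tr}Z=\operatorname{tr}A=n$, and (b) gives the rest of (c). □

Let $G$ be the connected Lie subgroup of $GL_n(\mathbb R)$ with Lie algebra $\mathfrak g$, taken with its Lie group topology. Put $d=\dim\mathfrak g\le n^2$.

**Lemma 2.** *The matrices of the $J$-cycles of length $2d$ cover a neighbourhood of $E$ in $G$. Every element of $G$ is the matrix of a $J$-cycle.*

*Proof.* By (6), $\mathcal L_\sigma$ solves $\mathcal L'=-\mathcal LX_\sigma$, $\mathcal L_0=E$, with $X_\sigma\in\mathfrak g$. It is therefore a smooth curve in $G$ for $\sigma<1$, and by (5) so is $\mathcal U_\sigma$. Let $\Phi_k:J^{2k}\to G$ send a cycle of length $k$ to its matrix, and let $r_k$ be the largest rank of its differential. Clearly $0=r_0\le r_1\le\dots\le d$.

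Suppose that $r_k<d$. Near a point of rank $r_k$ the rank is constant, so a small neighbourhood of that point is mapped onto a submanifold $M$ of dimension $r_k$. The vector fields $g\mapsto X_\sigma g$, $\sigma\in J$, cannot all be tangent to $M$. Otherwise their iterated brackets would also be tangent to $M$, and all these fields together span the tangent spaces of $G$.

Choose $g\in M$ and $\sigma\in J$ with $X_\sigma g\notin T_gM$, and append the pair $(\sigma,0)$ to a cycle from that neighbourhood with matrix $g$. At the new cycle, the range of the differential of $\Phi_{k+1}$ contains both $\mathcal L_\sigma T_gM$ and $\mathcal L_\sigma X_\sigma g$. Hence $r_{k+1}>r_k$.

It follows that $r_d=d$, so the range of $\Phi_d$ contains a nonempty open set $O\subset G$. The neighbourhood $O^{-1}O$ of $E$ consists of matrices of $J$-cycles of length $2d$. It generates $G$, because $G$ is connected. □

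**Theorem 1.** *Let $x^*$ be admissible. There is a $J$-cycle $c$ of length at most $2n^2$ with*

$$\rho(\mathcal S_c)=\mu(c)<1.$$

*If $c$ is repeated periodically, $x^*$ is a point of attraction of (1), (2).*

*Proof.* Take $Z$ from Lemma 1. By Lemma 2, for small $t>0$ we have $\exp(-tZ)=\mathcal S_c$ for a $J$-cycle of length $2d$. The only eigenvalue of this matrix is $e^{-t}$. Since $\mu(c)>0$ and $\mu(c)^n=e^{-nt}$, we get $\mu(c)=e^{-t}$. □

So Kahan's bound is attained, with a value below $1$, at every admissible solution. A Gauss - Seidel sweep ($\sigma=1$) makes the bound zero. This value can be attained too.

**Theorem 2.** *Let $x^*$ be admissible. There is a cycle $c$ with parameters in $J\cup\{1\}$ such that $\mathcal S_c=0$. Let $m$ be its length, and repeat it periodically. If $F$ is affine, then $x^m=x^*$ for every $x^0$. If $F'$ is Lipschitz continuous near $x^*$, then for some $C$ and all $x^0$ close to $x^*$,*

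$$\|x^{(k+1)m}-x^*\|\le C\|x^{km}-x^*\|^2,\qquad k=0,1,\dots.$$

*Proof.* Fix $j$. By Lemma 1, the map $X\mapsto X^{(j)}-\frac1n(\operatorname{tr}X)E$ is a Lie algebra homomorphism on $\mathfrak g$ which vanishes on $\mathfrak r$. Its image $\mathfrak s$ is therefore semisimple. Since $Z^{(j)}=E$, every element of $\mathfrak s$ is induced by an element of $\mathfrak g$.

Let $H$ be the connected Lie group of operators on $V_j/V_{j-1}$ with Lie algebra $\mathfrak s$. Its elements are products of exponentials, so by Lemma 2 each of them is induced by a $J$-cycle. The curve $h_\sigma=(1-\sigma)^{-1}\mathcal L_\sigma^{(j)}$, $\sigma<1$, lies in $H$, because $h_0=E$ and

$$h_\sigma^{-1}h_\sigma'=-X_\sigma^{(j)}+(1-\sigma)^{-1}E\in\mathfrak s.$$

We use the Cartan decomposition of a connected semisimple matrix group [9, Chapters VI and VII]. It states that $H=K\exp(\mathfrak a)K$, where $K$ is a compact subgroup and $\mathfrak a\subset\mathfrak s$ is abelian. Moreover, the finite Weyl group acts on $\mathfrak a$ by conjugation with certain elements $w_1,\dots,w_\nu\in K$, and it fixes no nonzero vector. For $Y\in\mathfrak a$ the sum $\sum_iw_iYw_i^{-1}$ is fixed by this group, so it is zero. Its terms commute, and hence

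$$\prod_{i=1}^\nu w_i\exp(Y)w_i^{-1}=E.\tag{7}$$

Write $h_\sigma=a_\sigma\exp(Y_\sigma)b_\sigma$ with $a_\sigma,b_\sigma\in K$ and $Y_\sigma\in\mathfrak a$. Let $\sigma\uparrow1$ along a sequence for which $a_\sigma\to a$ and $b_\sigma\to b$ in $K$. Then

$$R:=a^{-1}\mathcal L_1^{(j)}b^{-1}=\lim\,(1-\sigma)\exp(Y_\sigma),$$

and (7) gives

$$\prod_{i=1}^\nu w_iRw_i^{-1}=\lim\,(1-\sigma)^\nu E=0.$$

The left side is induced by a cycle $c_j$ composed of $J$-cycles and pairs $(1,0)$. Thus $\mathcal S_{c_j}V_j\subset V_{j-1}$. Performing $c_\ell,c_{\ell-1},\dots,c_1$ in this order gives $\mathcal S_c=0$. The remaining assertions follow from (3). □

The next theorem shows that in general the parameters must vary, must leave $[0,2]$, and cannot have a period bounded independently of $n$. Parts (a) and (b) use classical arguments, (b) being that of Ostrowski and Reich (see [16]).

**Theorem 3.** *Consider $Ax=0$, where $A$ is real with unit diagonal.*

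*(a) If $\det A<0$, then $\rho(\mathcal U_\omega\mathcal L_\sigma)\ge1$ for all real $\sigma,\omega$.*

*(b) If $A$ is symmetric with a negative eigenvalue, then no sequence of parameters from $[0,2]$ makes $0$ a point of attraction.*

*(c) For every even $n$ there is a nonsingular $A$ of order $n$ for which every cycle with $\rho(\mathcal S_c)<1$ has length at least $n/4$.*

*Proof.* (a) A spectral radius below $1$ would give $|1-\tau|<1$, hence $\tau>0$, and also $\det(E-\mathcal U_\omega\mathcal L_\sigma)>0$. But by (4) this determinant is $\tau^n\det A<0$.

(b) Relaxing the $i$-th component with parameter $\sigma$ changes $x^TAx$ by $-\sigma(2-\sigma)(Ax)_i^2\le0$. If this form is negative at $x^0$, the iterates cannot tend to $0$.

(c) Let $n=2N$ and

$$A=\begin{bmatrix}E&-E\\-B&E\end{bmatrix}.\tag{8}$$

For $x=(u,v)$, one step consists of the substitutions

$$u\leftarrow(1-\sigma)u+\sigma v,\qquad v\leftarrow(1-\tau)v+\tau Bu,\qquad u\leftarrow(1-\omega)u+\omega v.\tag{9}$$

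So for a cycle of length $m$ we have $\mathcal S_c=W(B)$, where $W(\beta)$ is a real $2\times2$ matrix polynomial of degree at most $m$ with $\det W(\beta)=\mu(c)^2$. The eigenvalues of $\mathcal S_c$ are those of $W(\beta)$, with $\beta$ running through the spectrum of $B$. Put $\varphi(\beta)=\operatorname{tr}W(\beta)$. Since $W(1)$ fixes $(1,1)^T$, we have $\varphi(1)=1+\mu(c)^2$.

Let $B$ be three times the cyclic shift of order $N$. Its eigenvalues are $3\zeta^l$, where $\zeta=e^{2\pi\mathrm i/N}$, so $\det A=\det(E-B)\ne0$. If $\rho(\mathcal S_c)<1$, the eigenvalues $\lambda_1,\lambda_2$ of $W(3\zeta^l)$ satisfy

$$|\varphi(3\zeta^l)|\le|\lambda_1|+|\lambda_2|<1+|\lambda_1\lambda_2|=\varphi(1).\tag{10}$$

Suppose that $2m<N$. Checking on the monomials of degree at most $m$ gives

$$\varphi(1)=\frac1N\sum_{l=0}^{N-1}\kappa_l\,\varphi(3\zeta^l),\qquad \kappa_l=\sum_{|k|\le m}3^{-|k|}\zeta^{-kl}.$$

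The numbers $\kappa_l$ are real, have mean $1$, and satisfy $\kappa_l\ge1-2\sum_{k=1}^m3^{-k}>0$. This contradicts (10). □

We do not know the true order of the worst-case period, which lies between $n$ and $n^2$. We also give no bound for the length of the cycle in Theorem 2.

## 3. Universal parameters

The cycles found so far depend on $A$. We now remove this dependence. By Theorem 3(c), the resulting sequence cannot be periodic.

Let $\mathcal A$ be the set of real square matrices of all orders with unit diagonal. Let $\mathcal A_j$ be the compact set of those with order at most $j$ and norm at most $j$. Formula (6) defines $X_\sigma$ as a continuous function on $\mathcal A$. Let $\mathfrak G$ be the real Lie algebra of functions generated by $X_\sigma$, $\sigma\in J$, under pointwise operations. Evaluation at $A$ maps $\mathfrak G$ onto $\mathfrak g(A)$.

**Lemma 3.** *For every $X\in\mathfrak G$ there are an integer $p\ge1$ and $J$-cycles $c(h)$, defined for small $h>0$ and independent of $A$, such that*

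$$\mathcal S_{c(h)}(A)=E+h^pX(A)+O(h^{p+1})$$

*uniformly on each $\mathcal A_j$.*

*Proof.* For $X=tX_\sigma$ with $t\in\mathbb R$, take the single pair $(\sigma-th,\sigma^*)$. Its matrix is

$$\mathcal L_\sigma^{-1}\mathcal L_{\sigma-th}=E+htX_\sigma+O(h^2).$$

Suppose that $P(h)$ and $Q(h)$ are such matrices for $X$ and $Y$, with exponents $p$ and $q$. Then $P(h^q)Q(h^p)$ serves for $X+Y$, with exponent $pq$. Also,

$$PQP^{-1}Q^{-1}=E+[P-E,\,Q-E]P^{-1}Q^{-1}$$

is the matrix of a $J$-cycle, and it serves for $[X,Y]$, with exponent $p+q$. Every element of $\mathfrak G$ is obtained by finitely many such operations. □

The difficulty is that $\mathfrak g(A)$ and $\mathfrak r(A)$ do not depend continuously on $A$. We deal with it by reaching the radical through spectral projections, which are pointwise limits of polynomials.

**Lemma 4.** *There are $J$-cycles $c_1,c_2,\dots$ such that, for every nonsingular $A\in\mathcal A$,*

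$$\|\mathcal S_{c_j}(A)\|\le\tfrac14\quad\text{for all sufficiently large } j.$$

*Proof. Step 1: projections into the radical.* List as $Y_1,Y_2,\dots$ the functions $X_\sigma$ with rational $\sigma\in J$ and their iterated brackets. Their values at $A$ span $\mathfrak g(A)$. List as $T_1,T_2,\dots$ all finite rational linear combinations of the operators $\operatorname{ad}Y_a\operatorname{ad}Y_b$, where $(\operatorname{ad}Y)X=[Y,X]$.

Each $T_i$ maps $\mathfrak G$ into itself. Its value $T_i(A)$ is a linear operator on the matrices of the same order as $A$, and it depends continuously on $A$. It preserves $\mathfrak g(A)$ and $\mathfrak r(A)$, and its range consists of matrices of trace zero. Consequently:

(∗) If $q$ is a real polynomial with $q(0)=1$, then $q(T_i(A))$ preserves $\mathfrak g(A)$, $\mathfrak r(A)$ and the trace.

Let $\Pi_i(A)$ be the spectral projection of $T_i(A)$ for the eigenvalue $0$. It is such a polynomial in $T_i(A)$, so (∗) applies to it.

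Call $i$ *good for $A$* if $T_i(A)$ induces an invertible operator on $\mathfrak g(A)/\mathfrak r(A)$. In that case

$$\Pi_i(A)\,\mathfrak g(A)\subset\mathfrak r(A),\tag{11}$$

because a power of $T_i(A)$ annihilates the range of $\Pi_i(A)$.

Every $A$ has a good index. Indeed, if $u_a$ and $u^a$ are bases of a semisimple Lie algebra that are dual for the Killing form, then the Casimir operator $\sum_a\operatorname{ad}u_a\operatorname{ad}u^a$ is the identity. So some real combination of the operators $\operatorname{ad}Y_a(A)\operatorname{ad}Y_b(A)$ induces the identity on $\mathfrak g(A)/\mathfrak r(A)$. A close rational combination induces an invertible operator.

*Step 2: approximation of the projections.* Fix $j$ and put

$$I_j=\{0\}\cup\{t\in\mathbb R:1/j\le|t|\le j\},\qquad\Omega_j=I_j+\mathrm iI_j.$$

The sets $\Omega_j$ increase with $j$, and their union is $\mathbb C$. For $1\le i\le j$, let $\mathcal K_{ij}$ be the set of $A\in\mathcal A_j$ for which the spectra of $T_1(A),\dots,T_i(A)$ lie in $\Omega_j$. These sets are compact and decrease with $i$.

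The closed $1/(3j)$-neighbourhood of $\Omega_j$ consists of nine disjoint compact convex sets, so its complement is connected. Consider the function equal to $1$ near the set containing $0$, and to $0$ near the other eight. By Runge's theorem [14, Chapter 13], it is a uniform limit of polynomials $q$ on these sets. Replacing $q(z)$ by $\frac12\big(q(z)+\overline{q(\bar z)}\big)$ and normalizing, we may assume that $q$ is real and $q(0)=1$.

On the boundaries of the nine sets, the resolvents of $T_i(A)$, $A\in\mathcal K_{ij}$, are uniformly bounded by compactness. Cauchy's formula therefore shows that

$$q(T_i(A))\to\Pi_i(A)\quad\text{uniformly on }\mathcal K_{ij}.\tag{12}$$

In particular, $\Pi_1,\dots,\Pi_i$ are bounded on $\mathcal K_{ij}$.

*Step 3: an element of $\mathfrak G$ with spectrum near $1$.* We choose real polynomials $q_j,q_{j-1},\dots,q_1$, in this order, all with constant term $1$. Put

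$$Z_i(A)=q_j(T_j)\cdots q_{i+1}(T_{i+1})\,\Pi_i\cdots\Pi_1A,\qquad i=0,\dots,j,$$

where all operators are evaluated at $A$.

Once $q_j,\dots,q_{i+1}$ are chosen, $Z_i$ is defined and is bounded on $\mathcal K_{ij}$. Moreover,

$$Z_{i-1}-Z_i=q_j(T_j)\cdots q_{i+1}(T_{i+1})\,\big(q_i(T_i)-\Pi_i\big)\,\Pi_{i-1}\cdots\Pi_1A.$$

By (12), this difference can be made uniformly as small as we please on $\mathcal K_{ij}$. The spectrum is uniformly continuous on bounded sets of matrices of order at most $j$. Hence we can choose $q_i$ so that, for all $A\in\mathcal K_{ij}$, every eigenvalue of $Z_{i-1}(A)$ is within $1/(2j)$ of an eigenvalue of $Z_i(A)$.

The last function $Z_0$ contains no projections, and $A=X_0(A)$, so $Z_0\in\mathfrak G$. Let $\mathcal C_j$ be the compact set of $A\in\mathcal A_j$ for which the spectrum of $Z_0(A)$ lies in the disc $|z-1|\le\frac12$.

Let $A$ be nonsingular, and let $i$ be good for $A$. For all large $j$ we have $A\in\mathcal K_{ij}$. By (∗) and (11), $Z_i(A)$ lies in $\mathfrak r(A)$ and has trace $n$, so its only eigenvalue is $1$, by Lemma 1. Passing from $Z_i$ down to $Z_0$ moves the eigenvalues by at most $i/(2j)\le\frac12$. Hence $A\in\mathcal C_j$ for all large $j$.

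*Step 4: the cycle.* Lemma 3, applied to $-Z_0$, gives

$$\mathcal S_{c(h)}(A)=E-h^p\big(Z_0(A)+O(h)\big).$$

Fix $h\in(0,1)$ so small that the spectrum of the matrix in parentheses lies in $|z-1|\le\frac34$ for all $A\in\mathcal C_j$. Then $\rho(\mathcal S_{c(h)}(A))\le1-h^p/4$ on $\mathcal C_j$. By compactness, the powers of these matrices tend to zero uniformly on $\mathcal C_j$. Let $c_j$ consist of enough repetitions of $c(h)$ to give $\|\mathcal S_{c_j}(A)\|\le\frac14$ there. □

**Theorem 4.** *For every $\delta>0$ there is one sequence $(\sigma_k,\omega_k)$, $k=0,1,\dots$, with $|\sigma_k|,|\omega_k|<\delta$, which has the following properties for all $n$.*

*(a) Every admissible solution $x^*$ of every system whose Jacobian is Lipschitz continuous near $x^*$ is a point of attraction of (1), (2).*

*(b) For every nonsingular real linear system with nonzero diagonal entries, the USSOR method converges to the solution from every starting vector.*

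*Proof.* Take the cycles $c_j$ from Lemma 4. Let $\mathcal F_j$ be the class of pairs $(F,x^*)$ as in (a) for which $A\in\mathcal A_j$ and, on the ball $\|x-x^*\|\le1/j$, the quotients in (3) are defined and have remainders of modulus at most $j\|x-x^*\|^2$.

On $\mathcal F_j$, the cycle $c_j$ consists of a bounded number of component updates. Induction over these updates gives a constant $C_j\ge1$ with the following properties. If $(F,x^*)\in\mathcal F_j$ and $c_j$ is started with an error $e$, $\|e\|\le1/C_j$, then:

- all updates are defined, and all intermediate errors have norm at most $C_j\|e\|$;
- the final error $e^+$ satisfies $\|e^+-\mathcal S_{c_j}(A)e\|\le C_j\|e\|^2$.

Put $\varepsilon_j=1/(4jC_j)$, and choose integers $N_j\ge1$ with $2^{-N_j}\varepsilon_j\le\varepsilon_{j+1}$. The required sequence consists of stages $j=1,2,\dots$, where stage $j$ is the cycle $c_j$ repeated $N_j$ times. It depends only on $\delta$.

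Let $(F,x^*)$ be as in (a). There is $j_0$ such that $(F,x^*)\in\mathcal F_j$ and $\|\mathcal S_{c_j}(A)\|\le\frac14$ for all $j\ge j_0$. The finitely many steps before stage $j_0$ form a mapping that is continuous near $x^*$ and fixes it. So if $x^0$ is close enough to $x^*$, stage $j_0$ begins with an error of norm at most $\varepsilon_{j_0}$.

If $j\ge j_0$ and $\|e\|\le\varepsilon_j$, then

$$\|e^+\|\le\big(\tfrac14+C_j\varepsilon_j\big)\|e\|\le\tfrac12\|e\|.$$

By induction, every stage $j\ge j_0$ begins with an error of norm at most $\varepsilon_j$. All errors during that stage have norm at most $C_j\varepsilon_j=1/(4j)$. This proves (a).

For a linear system, $x^k-x^*$ depends linearly on $x^0-x^*$, so (b) follows from (a). □

The proof gives no rate of convergence for this sequence.

## 4. Global convergence

As in [3], consider the almost linear system

$$f_i(x)=\sum_{j=1}^na_{ij}x_j+s_i(x_i)=0,\qquad i=1,\dots,n,\tag{13}$$

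with differentiable $s_i:\mathbb R\to\mathbb R$ and $a_{ii}\ne0$. After dividing each equation by $a_{ii}$, we may assume that $A=[a_{ij}]$ has unit diagonal. The *modified* USSORN method of [3] replaces the denominators in (1), (2) by $a_{ii}$.

The global convergence conditions in [3] imply $\rho(\mathcal U_\omega\mathcal L_\sigma)<1$. By Theorem 3(a), they cannot hold when $\det A<0$, however small the nonlinearity is. With periodic parameters, $A$ need only be nonsingular.

**Theorem 5.** *Let $A$ be nonsingular with unit diagonal, and let $c$ be a cycle with $\rho(\mathcal S_c(A))<1$, such as those of Theorems 1 and 2. There is $\gamma_0>0$, depending only on $A$ and $c$, with the following property. If*

$$|s_i'(t)|\le\gamma\le\gamma_0,\qquad t\in\mathbb R,\quad i=1,\dots,n,$$

*then (13) has exactly one solution $x^*$. Both the USSORN method and the modified method, with $c$ repeated periodically, converge to $x^*$ for every $x^0\in\mathbb R^n$. If $\mathcal S_c(A)=0$, each cycle multiplies the norm of the error by at most $C\gamma$, where $C$ depends only on $A$ and $c$.*

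*Proof.* Let $\gamma\le\frac12$ and $\gamma\|A^{-1}\|<1$. Then $x\mapsto-A^{-1}(s_1(x_1),\dots,s_n(x_n))^T$ is a contraction, so $x^*$ exists and is unique.

With $e=x-x^*$, the mean value theorem shows that in either method the $i$-th correction is the parameter times

$$\frac{(Ae)_i+\theta e_i}{1+\theta'},\qquad|\theta|,|\theta'|\le\gamma.$$

Each update therefore multiplies $e$ by a matrix which differs from that of the linear method by $O(\gamma)$, uniformly in $x$. A whole cycle multiplies $e$ by $\mathcal S_c(A)+R(x)$, where $\|R(x)\|\le C\gamma$.

Choose a vector norm in which $\mathcal S_c(A)$ has norm less than $1$. For small $\gamma_0$, all matrices $\mathcal S_c(A)+R(x)$ then have norms bounded by one constant below $1$. The errors inside a cycle are bounded by a fixed multiple of the error at its start, so the whole sequence converges. □

## 5. Numerical example

Take the matrix (8) with $B=\begin{bmatrix}0&-2\\2&0\end{bmatrix}$, that is,

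$$A=\begin{bmatrix}1&0&-1&0\\0&1&0&-1\\0&2&1&0\\-2&0&0&1\end{bmatrix}.$$

Its eigenvalues are $\pm\mathrm i$ and $2\pm\mathrm i$. Since $|1-\alpha\mathrm i|\ge1$ for real $\alpha$, the Richardson (here also the relaxed Jacobi) iteration $x^{k+1}=x^k-\alpha_kAx^k$ is not convergent for any real sequence $\alpha_k$.

The USSOR method with constant parameters fails as well. Let $\mu=1-\tau$. By (9), the eigenvalues belonging to $\beta=2\mathrm i$ are the roots of

$$\lambda^2-\varphi\lambda+\mu^2=0,\qquad\varphi=2\mu+2\mathrm i(1-\mu)^2.$$

By the Schur - Cohn test, both roots lie in the open unit disc only if $|\mu|<1$ and $|\varphi-\mu^2\bar\varphi|<1-\mu^4$. The last inequality then reduces to $2(1+\mu^2)<(1+\mu)^2$, which is impossible.

Now identify $\mathbb R^2$ with $\mathbb C$, so that $B$ is multiplication by $2\mathrm i$. For an arbitrary initial error $(u^0,v^0)$, formula (9) gives the following errors.

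| step | $\sigma$ | $\omega$ | $u$ | $v$ |
|---|---|---|---|---|
| 1 | $1$ | $1$ | $2\mathrm i\,v^0$ | $2\mathrm i\,v^0$ |
| 2 | $-2$ | $1/3$ | $\frac43(1+2\mathrm i)\,v^0$ | $4(1+\mathrm i)\,v^0$ |
| 3 | $-1$ | $4/5$ | $\frac4{15}(-1+\mathrm i)\,v^0$ | $0$ |
| 4 | $1$ | $1$ | $0$ | $0$ |

Every system $Ax=b$ is thus solved exactly in four steps. For a nonlinear system with Lipschitz continuous Jacobian and $F'(x^*)=A$, the same cycle gives local quadratic convergence per period.

## References

[1] Agrachev, A.A., Liberzon, D., Lie-algebraic stability criteria for switched systems, SIAM J. Control Optim. 40 (2001), 253-269.

[2] Alefeld, G., Volkmann, P., Zur Konvergenz des SSOR-Verfahrens für nichtlineare Gleichungssysteme, Numer. Math. 50 (1986), 111-121.

[3] Cvetković, Lj., Krejić, N., Local and global convergence of the unsymmetric SOR - Newton method, Univ. u Novom Sadu Zb. Rad. Prirod.-Mat. Fak. Ser. Mat. 23,2 (1993), 381-391.

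[4] Fisher, M.E., Fuller, A.T., On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958), 417-425.

[5] Fulton, W., Harris, J., Representation Theory. A First Course, Springer, New York 1991.

[6] Herceg, D., Krejić, N., On the convergence of the unsymmetric successive overrelaxation (USSOR) method, Linear Algebra Appl. 185 (1993), 49-60.

[7] Jakubczyk, B., Sontag, E.D., Controllability of nonlinear discrete-time systems: a Lie-algebraic approach, SIAM J. Control Optim. 28 (1990), 1-33.

[8] Jordan, J., Reachable Sets of Numerical Iteration Schemes. A System Semigroup Approach, Dissertation, Würzburg, 2008.

[9] Knapp, A.W., Lie Groups Beyond an Introduction, 2nd ed., Birkhäuser, Boston 2002.

[10] Krener, A.J., A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974), 43-52.

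[11] Li, J.-S., Khaneja, N., Ensemble control of Bloch equations, IEEE Trans. Automat. Control 54 (2009), 528-536.

[12] Neumaier, A., Varga, R.S., Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to H-matrices, Linear Algebra Appl. 58 (1984), 261-272.

[13] Ortega, J.M., Rheinboldt, W.C., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York 1970.

[14] Rudin, W., Real and Complex Analysis, 3rd ed., McGraw-Hill, New York 1987.

[15] Shugart, H., Altschuler, J.M., Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423 (2025).

[16] Young, D.M., Iterative Solution of Large Linear Systems, Academic Press, New York 1971.

**REZIME**

**UNIVERZALNI RELAKSACIONI PARAMETRI ZA NESIMETRIČNI SOR - NJUTNOV POSTUPAK**

Za svako rešenje glatkog sistema u kojem je Jakobijeva matrica regularna i nema nula na dijagonali postoji periodičan niz realnih parametara za koji postupak lokalno konvergira. Postoji i jedan neperiodičan niz parametara koji obezbeđuje lokalnu konvergenciju za sve takve sisteme.
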